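# Square-root acceleration of the CQ algorithm by the Armijo line search in Gaussian sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** The Armijo line search was added to the CQ algorithm in order to avoid computing an operator norm. We prove that it can also change the order of the iteration complexity. We study noiseless recovery of a sparse vector in $\mathbb R^n$ from $m$ Gaussian measurements, posed as a split feasibility problem over the $\ell_1$ ball whose radius is the norm of the signal. Suppose that $m$ exceeds the recovery threshold by a fixed factor and that $m/n$ is sufficiently small. With high probability, and from every starting point in the ball other than the solution, the modified CQ algorithm of Qu and Xiu with exact projections and a large enough first trial step reduces the error by a factor $\varepsilon$ in $\Theta(\sqrt{n/m}\log(1/\varepsilon))$ iterations. Classical fixed steps need order $n/m$ iterations to halve the error. The half-space relaxation of the modified algorithm, started at zero with sign subgradients, also needs at least order $n/m$. Finally, a different line search combined with averaging needs only $O(\log(1/\varepsilon))$ iterations at every fixed oversampling factor greater than one.

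**Keywords** Split feasibility problem · CQ algorithm · Armijo line search · Iteration complexity · Compressed sensing

## 1 Introduction

Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The Split Feasibility Problem (SFP) of Censor and Elfving [1] asks for

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1.1}$$

Put $F=A^*(I-P_Q)A$ and $L=\|A\|^2$. Byrne's CQ algorithm [2] is

$$x^{k+1}=P_C\big(x^k-\tfrac{\vartheta}{L}F(x^k)\big),\qquad 0<\vartheta<2. \tag{1.2}$$

Yang [3] replaced the sets by half-spaces containing them. Qu and Xiu [4] modified both methods by adding a correction step and an Armijo line search, of the kind used for the extragradient method by Khobotov [5]. Gibali, Liu and Tang [6] proved weak convergence of the half-space version in Hilbert spaces. They tested it on the LASSO instance

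$$C=\{x\in\mathbb R^n:\|x\|_1\le\|x^*\|_1\},\qquad Q=\{b\},\qquad b=Ax^*, \tag{1.3}$$

where $x^*$ has $K\ge1$ nonzero entries and $A$ is an $m\times n$ Gaussian matrix. In their tables the line search saves between about 10 and 40 percent of the iterations. This raises the question of how much the line search can gain on (1.3), and whether the half-spaces limit that gain.

Linear convergence of CQ-type methods under error bounds is known [7,8]. For (1.3) the relevant constant is

$$\sigma=\min_{x\in C\setminus\{x^*\}}\frac{\|Ax-b\|}{\|x-x^*\|}. \tag{1.4}$$

With exact projections, the usual Fejér argument gives $O((L/\sigma^2)\log(1/\varepsilon))$ iterations with or without the line search, because it uses only that the steps are at least of order $1/L$. Momentum with restarts replaces $L/\sigma^2$ by its square root [9]; see [10] for restarts in sparse recovery.

Let $\delta$ be the recovery threshold, defined in (2.1) below. Oymak, Recht and Soltanolkotabi [11, Theorems 2.3 and 2.4] obtained two bounds for fixed steps. A step of order $1/L$ gives $O(n(\sqrt m-\sqrt\delta)^{-2}\log(1/\varepsilon))$ iterations above the threshold. A tuned step of order $1/m$, outside the range in (1.2) when $m\ll n$, gives a dimension-free count if $m$ exceeds about $4\delta$. Daubechies, Fornasier and Loris [12] observed numerically that adaptive steps help on $\ell_1$ balls. Xiao and Zhang [13] justified long steps under restricted eigenvalue conditions, using a homotopy to keep the iterates sparse.

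Our main result, Theorem 3.1, concerns the algorithm of Qu and Xiu with exact projections. If $m/n$ is small, $\sqrt m-\sqrt\delta\ge(m/n)^{1/8}\sqrt m$, and the first trial step is not too short, then with high probability the error decays like

$$\exp\big(-ck\,\sigma/\sqrt L\big).$$

Thus the line search alone attains the square-root rate, without momentum, restarts or knowledge of $\sigma$. The following table summarizes our results for $m\ge(1+\eta)\delta$, with $\eta>0$ fixed and $m/n$ sufficiently small. All entries hold with high probability.

| Method | Start | Iterations |
|---|---|---|
| CQ algorithm (1.2), fixed $\vartheta$ | any in $C\setminus\{x^*\}$ | $\Omega(n/m)$ for each halving of the error |
| Armijo search with half-spaces [4,6], sign subgradients | $0$ | $\Omega(n/m)$ for the first halving |
| Armijo search with exact projections [4] | any in $C\setminus\{x^*\}$ | $\Theta(\sqrt{n/m}\log(1/\varepsilon))$ |
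| Method of Sect. 4.2 | any in $C$ | $O(\log(1/\varepsilon))$ |

To our knowledge, no improvement in order had been proved for the rule of [4]. The last line covers the range $\delta<m\le4\delta$, where the bound of [11] depends on $n/m$.

The proof tracks two quantities. A long step reduces the distance to $x^*$. A short step occurs only after a rejected trial, and we show that a rejection forces a decrease of the slope $\operatorname{dist}(-F(x),N_C(x))$. For fixed steps below $1/L$, monotonicity of this slope along extragradient iterations is due to Cai, Oikonomou and Zheng [14]. We need it for much longer steps, and obtain it by showing that the Armijo test keeps the iterates sparse.

Section 2 collects facts about projections and Gaussian matrices. Section 3 proves the main theorem, and Sect. 4 treats the other three methods in the table.

## 2 Preliminaries

We write $N_C(x)$ for the normal cone of $C$ at $x$. The notation $a\lesssim a'$ means $a\le\text{const}\cdot a'$. These constants, and the positive constants $c,c_1,c_2,\dots$, depend at most on the line search parameters $l,\mu\in(0,1)$. In this section they are universal. The value of $c$ may change between occurrences.

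**Lemma 2.1** *Let $C$ be a closed convex subset of a Hilbert space, let $x\in C$, and let $g$ be any vector. Put $\rho=\operatorname{dist}(-g,N_C(x))$ and $v_\alpha=(x-P_C(x-\alpha g))/\alpha$ for $\alpha>0$. Then:*

(i) *$v_\alpha-g\in N_C(x-\alpha v_\alpha)$;*

(ii) *$\langle g,x-z\rangle\le\rho\|x-z\|$ for all $z\in C$, and $\|v_\alpha\|^2\le\langle g,v_\alpha\rangle\le\rho\|v_\alpha\|$;*

(iii) *$\|v_\alpha-v_{\alpha'}\|^2\le\|v_\alpha\|^2-\|v_{\alpha'}\|^2$ for $\alpha<\alpha'$.*

*Proof* Assertion (i) characterizes the projection. For $p\in N_C(x)$ we have $\langle g,x-z\rangle\le\langle g+p,x-z\rangle$. Together with (i), tested at $x$, this gives (ii). Monotonicity of $N_C$ gives $\langle v_\alpha-v_{\alpha'},\alpha'v_{\alpha'}-\alpha v_\alpha\rangle\ge0$, that is,

$$(\alpha'+\alpha)\|v_\alpha-v_{\alpha'}\|^2\le(\alpha'-\alpha)(\|v_\alpha\|^2-\|v_{\alpha'}\|^2).$$

This implies (iii). □

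We now turn to (1.3). For a standard normal variable $Z$, define

$$\psi(\theta)=\mathbb E(|Z|-\theta)_+^2,\qquad \delta=\min_{\theta\ge0}\big\{K(1+\theta^2)+(n-K)\psi(\theta)\big\}. \tag{2.1}$$

This is the usual formula for the $\ell_1$ phase transition [15]. Let $\tau$ be the minimizer, and put

$$\Delta=\sqrt m-\sqrt\delta,\qquad \kappa=m/n.$$

We use the following assumptions.

**(A1)** The vector $x^*$ is fixed, $A$ has independent standard normal entries, and $m>\delta$.

**(A2)** $\kappa\le\kappa_0$ and $\Delta\ge\kappa^{1/8}\sqrt m$, where $\kappa_0>0$ is a sufficiently small constant depending only on $l$ and $\mu$.

If $m\ge(1+\eta)\delta$, then $\Delta\ge(1-(1+\eta)^{-1/2})\sqrt m$, so (A2) holds once $m/n$ is small enough. Note also that $K\le\delta<\kappa n$ and $K\tau=(n-K)\mathbb E(|Z|-\tau)_+$. Hence $\tau\to\infty$ uniformly as $\kappa\to0$.

**Lemma 2.2** ([16–18]) *Let $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors, and let $t>0$.*

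(i) *For $m\le n$, the singular values of $A$ lie in $[\sqrt n-\sqrt m-t,\sqrt n+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$.*

(ii) *For a compact set $U$ of unit vectors, $\max_{v\in U}\|Av\|\le\sqrt m+\mathbb E\max_{v\in U}\langle h,v\rangle+t$ with probability at least $1-e^{-t^2/2}$.*

(iii) *For every continuous function $\varphi$ and every $a\in\mathbb R$,*

$$\mathbb P\Big(\min_{\|v\|=1}\{\|Av\|+\varphi(v)\}<a\Big)\le2\,\mathbb P\Big(\|g\|+\min_{\|v\|=1}\{\langle h,v\rangle+\varphi(v)\}\le a\Big).$$

We also use Gaussian concentration: a 1-Lipschitz function of $h$ has variance at most one, and each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2}$. Write $T_\theta(z)=\operatorname{dist}(z,[-\theta,\theta]^n)$.

**Lemma 2.3** *Under (A1), with probability at least $1-c_1e^{-c\Delta^2}$,*

$$\tau(\|x^*\|_1-\|z\|_1)\le\|Az-b\|\qquad(z\in\mathbb R^n), \tag{2.2}$$

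$$\tfrac12\Delta\|x-x^*\|\le\|Ax-b\|\le3\sqrt m\,\|x-x^*\|\qquad(x\in C). \tag{2.3}$$

*If also $\kappa\le\kappa_0$, the event can be chosen so that*

$$0.95\sqrt n\,\|y\|\le\|A^Ty\|\le2\sqrt n\,\|y\|\quad(y\in\mathbb R^m),\qquad \|A\xi\|\le0.85\,n\quad(\xi\in\{\pm1\}^n), \tag{2.4}$$

$$\|Az\|^2\lesssim s\log(en/s)\,\|z\|^2\qquad(|\operatorname{supp}z|\le s,\ m\le s\le n), \tag{2.5}$$

$$\big|T_\theta(A^Ty)-\sqrt{n\psi(\theta)}\big|\lesssim\sqrt{m\log(1/\kappa)}\qquad(\|y\|=1,\ \theta\ge0). \tag{2.6}$$

*Proof* By enlarging $c_1$, we may assume $\Delta\ge8$. Let $\Xi$ be the subdifferential of $\|\cdot\|_1$ at $x^*$, and let $\chi(v)=\max_{\xi\in\Xi}\langle\xi,v\rangle$. Then $\mathbb E\operatorname{dist}(h,\tau\Xi)^2=\delta$, and

$$\langle h,v\rangle+\tau\chi(v)\ge-\operatorname{dist}(-h,\tau\Xi)\qquad(\|v\|=1).$$

Apply Lemma 2.2(iii), the bound $\mathbb E\|g\|\ge\sqrt m-1$, and concentration with $t=\Delta/8$. Outside probability $4e^{-\Delta^2/128}$ we obtain $\|Av\|+\tau\chi(v)\ge\frac12\Delta\|v\|$ for all $v$. Since $\chi(z-x^*)\le\|z\|_1-\|x^*\|_1$, this proves (2.2) and the left side of (2.3). The right side follows from Lemma 2.2(ii) with $t=\sqrt m$ and $U=\{v:\|v\|=1,\ \chi(v)\le0\}$, for which the expectation is at most $\sqrt\delta$.

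For (2.4), use parts (i) and (ii) of Lemma 2.2 with $t=\sqrt m$ and $U=n^{-1/2}\{\pm1\}^n$. The expectation is then $\sqrt{2n/\pi}<0.8\sqrt n$. For (2.5), apply part (ii) to each coordinate subspace of dimension $s$, with $t^2=4s\log(en/s)$. There are at most $(en/s)^s$ such subspaces, so the total failure probability over $s\ge m$ is at most $2e^{-m}$.

For a fixed unit vector $y$, the variable $T_\theta(A^Ty)$ is a 1-Lipschitz function of a standard Gaussian vector and has second moment $n\psi(\theta)$. Take a $\sqrt\kappa$-net of the unit sphere with at most $(3/\sqrt\kappa)^m$ points, and a $\sqrt\kappa$-net of $[0,\theta_1]$, where $\theta_1=\sqrt{2\log(1/\kappa)}$. Concentration with $t=3\sqrt{m\log(1/\kappa)}$ proves (2.6) on these nets, outside probability $e^{-m}$. Moving to the nearest net points changes either term by at most $3\sqrt m$. Finally, both terms decrease in $\theta$, and $\psi(\theta)\le e^{-\theta^2/2}$ gives $n\psi(\theta_1)\le m$. This covers $\theta>\theta_1$. □

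Until the end of Sect. 4.1 we work on this event, and all arguments are deterministic. The next lemma says that a point must be sparse if its normal cone nearly cancels a nonzero vector in the row space of $A$.

**Lemma 2.4** *There is a universal $p_0>0$ with the following property. If $z\in C$, $y\ne0$, $\kappa\log(1/\kappa)\le p\le p_0$ and*

$$\operatorname{dist}(-A^Ty,N_C(z))^2\le pn\|y\|^2,$$

*then $|\operatorname{supp}z|\lesssim np\log(1/p)$.*

*Proof* Normalize $\|y\|=1$ and put $g=A^Ty$. There are $\theta\ge0$ and $\xi\in[-1,1]^n$, with $|\xi_i|=1$ on $\operatorname{supp}z$, such that $\|g+\theta\xi\|^2\le pn$. Hence $T_\theta(g)^2\le pn$, and (2.6) gives $\psi(\theta)\le c_2p$ for some $c_2\ge1$.

Define $\theta_0\le\theta$ by $\psi(\theta_0)=c_2p$. For small $p_0$ we have $2\le\theta_0\le\sqrt{2\log(1/p)}$. Put $a=1/\theta_0$. For $r\ge1$, the function

$$\psi(r)=\sqrt{2/\pi}\,e^{-r^2/2}\int_0^\infty t^2e^{-rt-t^2/2}\,dt$$

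lies between two constant multiples of $r^{-3}e^{-r^2/2}$. Therefore $\psi(\theta_0-2a)\lesssim p$, and (2.6) gives $T_{\theta_0-2a}(g)^2\lesssim np$.

It follows that at most $O(np/a^2)$ indices satisfy $|g_i|\ge\theta_0-a$. Every other index in $\operatorname{supp}z$ satisfies $|g_i+\theta\xi_i|\ge a$, and there are at most $np/a^2$ of those. □

## 3 Convergence rate of the modified CQ algorithm

For (1.3), the map $F(x)=A^T(Ax-b)$ is the gradient of $f(x)=\frac12\|Ax-b\|^2$. Put $B=A^TA$. By (2.4), $0.9n\le L\le4n$.

### 3.1 The algorithm and its iterates

The method of [4] has parameters $\gamma>0$ and $l,\mu\in(0,1)$. Given $x^k$, set

$$\bar x^k=P_C(x^k-\alpha_kF(x^k)), \tag{3.1}$$

where $\alpha_k$ is the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which

$$\alpha_k\|F(x^k)-F(\bar x^k)\|\le\mu\|x^k-\bar x^k\|. \tag{3.2}$$

Then put

$$x^{k+1}=P_C(x^k-\alpha_kF(\bar x^k)). \tag{3.3}$$

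The relaxed version replaces $C$ in (3.1) and (3.3) by a half-space $C_k\supseteq C$. We write $E_k=\|x^k-x^*\|$.

**Lemma 3.1** ([4] and [6, proof of Theorem 3.1]) *Both versions satisfy $\alpha_k\ge\min\{\gamma,\mu l/L\}$, $\|x^{k+1}-x^k\|\le(1+\mu)\|x^k-\bar x^k\|$, and*

$$E_{k+1}^2\le E_k^2-(1-\mu^2)\|x^k-\bar x^k\|^2-2\alpha_k\|A\bar x^k-b\|^2. \tag{3.4}$$

For the rest of this section we use exact projections and assume (A1), (A2), $x^0\in C\setminus\{x^*\}$ and $\gamma\ge2/(\Delta\sqrt n)$. In particular, $\alpha_kL\ge\mu l$. Define

$$y^k=Ax^k-b,\qquad g^k=A^Ty^k,\qquad \rho_k=\operatorname{dist}(-g^k,N_C(x^k)),$$

$$v^k=\frac{x^k-\bar x^k}{\alpha_k},\qquad u^k=\frac{x^k-x^{k+1}}{\alpha_k},\qquad w^k=v^k-u^k.$$

Within one iteration we omit $k$ and write $x^+,\rho_+$ for $x^{k+1},\rho_{k+1}$. Since $F(\bar x)=g-\alpha Bv$, Lemma 2.1(i) gives

$$v-g\in N_C(\bar x),\qquad u-g+\alpha Bv\in N_C(x^+). \tag{3.5}$$

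**Lemma 3.2** *In every iteration,*

$$\alpha\|Av\|\le\frac{2\|v\|}{\sqrt n},\qquad \frac\Delta4\|y\|\le\|v\|\le\frac{2\|y\|}{\alpha\sqrt n}, \tag{3.6}$$

$$\|w\|^2\le\alpha\langle Av,Aw\rangle,\qquad\|u\|\le2\|v\|,\qquad\|u+\alpha Bv\|\le2\|v\|, \tag{3.7}$$

$$\|x^+-x\|\le4\|y\|/\sqrt n\le12\sqrt\kappa\,E. \tag{3.8}$$

*In particular, $E$, $y$, $v$ and $\rho$ never vanish.*

*Proof* The first inequality follows from (3.2) and (2.4). By Lemma 2.1(ii),

$$\alpha\|v\|^2\le\alpha\langle y,Av\rangle\le2\|y\|\|v\|/\sqrt n,$$

which is the upper bound on $\|v\|$. For the lower bound, (3.5) gives $\langle g,\bar x-x^*\rangle\le\langle v,\bar x-x^*\rangle\le\langle v,x-x^*\rangle$. Hence, by (2.3),

$$\|y\|^2=\langle g,\bar x-x^*\rangle+\alpha\langle y,Av\rangle\le\Big(\frac2\Delta+\frac2{\sqrt n}\Big)\|v\|\|y\|\le\frac4\Delta\|v\|\|y\|.$$

Since $x^+-\bar x=\alpha w$, monotonicity of $N_C$ and (3.5) give $\|w\|^2\le\alpha\langle Bv,w\rangle$. Thus $\|w\|^2+\|\alpha Bv-w\|^2\le\alpha^2\|Bv\|^2\le\|v\|^2$, which proves (3.7). Inequality (3.8) follows from (3.6), (3.7) and (2.3). For small $\kappa_0$ it gives $E_{k+1}\ge E_k/2$. The last assertion then follows from (2.3), (3.6) and $\rho\ge\|v\|$. □

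Call $z\in C$ *regular in iteration $k$* if

$$\operatorname{dist}(-g^k,N_C(z))\le2\|v^k\|.$$

By (3.5) and (3.7), both $\bar x^k$ and $x^{k+1}$ are regular. We next show that $A$ is small on combinations of regular points. This is what makes steps far above $1/L$ stable.

**Lemma 3.3** *In every iteration there is a number $\Lambda>0$ with*

$$\alpha\Lambda\le\tfrac14,\qquad L\alpha^3\Lambda^2\le\tfrac18, \tag{3.9}$$

*such that $\|Az\|^2\le\Lambda\|z\|^2$ whenever $z$ is a linear combination of at most three regular points.*

*Proof* Put $\nu=\|v\|^2/(n\|y\|^2)$. By (3.6) and (A2),

$$\nu\ge\kappa^{5/4}/16,\qquad \alpha n\le2\nu^{-1/2}. \tag{3.10}$$

We first show that $\nu\to0$ uniformly as $\kappa\to0$. Let $z\in\{x,\bar x\}$. By (3.6) and (2.4), $\|Az-b\|\le5\|y\|$. Clip the entries of $z$ to $[-a,a]$, where $a=\|y\|/n$. Call the result $z''$, and put $z'=z-z''$. Then $\|z''\|\le\|y\|/\sqrt n$ and $\|z'\|_1\le\|x^*\|_1-\|z''\|_1$. Applying (2.2) to $z'$ gives

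$$\tau\|z''\|_1\le\|Az'-b\|\le7\|y\|.$$

Consequently,

$$|\operatorname{supp}z'|\le\frac{\|z''\|_1}{a}\le\frac{7n}\tau,\qquad \|z''\|^2\le a\|z''\|_1\le\frac{7\|y\|^2}{n\tau}.$$

Thus $\alpha v=x-\bar x$ is the sum of two vectors. One has at most $14n/\tau$ nonzero entries and norm at most $4\|y\|/\sqrt n$. The other has norm $\lesssim\|y\|/\sqrt{n\tau}$. With $r=14/\tau+\kappa$, estimates (2.4) and (2.5) give $\alpha\|Av\|\lesssim\sqrt{r\log(e/r)}\,\|y\|$. Since $\|v\|^2\le\|y\|\|Av\|$ and $\alpha n\ge\mu l/4$, we get

$$\nu\lesssim\sqrt{r\log(e/r)}.$$

The right side tends to zero with $\kappa$, as claimed.

Now put $p=\nu^{7/9}$. By (3.10), $p\ge\kappa^{35/36}/16$. For small $\kappa_0$ we therefore have $\max\{4\nu,\kappa\log(1/\kappa)\}\le p\le p_0$. By Lemma 2.4, every regular point has $O(np\log(1/p))$ nonzero entries. Hence (2.5) gives the required bound on $\|Az\|$ with

$$\Lambda\lesssim n\nu^{7/9}\log^2(1/\nu).$$

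Using (3.10) again,

$$\alpha\Lambda\lesssim\nu^{5/18}\log^2(1/\nu),\qquad L\alpha^3\Lambda^2\lesssim\nu^{1/18}\log^4(1/\nu).$$

Both bounds tend to zero with $\nu$, which proves (3.9) for small $\kappa_0$. □

### 3.2 Decrease of the slope

**Lemma 3.4** *In every iteration,*

$$\rho_+^2\le\rho^2-\alpha\|Av\|^2,\qquad \|u\|^2\ge2\rho_+^2-\rho^2,\qquad \rho_+\le3\|v\|, \tag{3.11}$$

$$f(x)-f(x^+)\ge\alpha\|u\|^2. \tag{3.12}$$

*Proof* The vector $w=(x^+-\bar x)/\alpha$ is a combination of two regular points. By Lemma 3.3 and (3.7), $\|Aw\|^2\le\Lambda\|w\|^2\le\alpha\Lambda\|Av\|\|Aw\|$. Therefore

$$\|Aw\|\le\alpha\Lambda\|Av\|\le\tfrac14\|Av\|,\qquad \alpha^2\|Bw\|^2\le L\alpha^4\Lambda^2\|Av\|^2\le\tfrac18\alpha\|Av\|^2. \tag{3.13}$$

In particular, $\frac34\|Av\|\le\|Au\|\le\frac54\|Av\|$. Testing the second inclusion in (3.5) at $x$ and using Lemma 2.1(ii), we obtain

$$\|u\|^2+\alpha\langle Av,Au\rangle\le\langle g,u\rangle\le\rho\|u\|\le\tfrac12(\rho^2+\|u\|^2). \tag{3.14}$$

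Adding the same normal vector to $F(x^+)=g-\alpha Bu$ gives $\rho_+\le\|u+\alpha Bw\|$, so

$$\rho_+^2\le\|u\|^2+2\alpha\langle Au,Aw\rangle+\alpha^2\|Bw\|^2. \tag{3.15}$$

Combining (3.13)–(3.15) yields

$$\rho_+^2\le\rho^2-2\alpha\|Au\|^2+\tfrac18\alpha\|Av\|^2\le\rho^2-\alpha\|Av\|^2.$$

By (3.13) and (3.15) we also have $\rho_+^2\le\|u\|^2+\frac34\alpha\|Av\|^2\le\|u\|^2+\rho^2-\rho_+^2$. Moreover, $\alpha\|Bw\|\le\frac12\alpha\sqrt n\|Av\|\le\|v\|$ by (3.6), so $\rho_+\le3\|v\|$. Finally, the first inequality of (3.14) gives

$$f(x)-f(x^+)=\alpha\langle g,u\rangle-\tfrac12\alpha^2\|Au\|^2\ge\alpha\|u\|^2+\tfrac12\alpha^2(\|Av\|^2-\|Aw\|^2)\ge\alpha\|u\|^2.\qquad\square$$

A rejected trial has large curvature in its own direction, which may differ from the accepted direction. The next lemma shows that the slope nevertheless falls once the subsequent steps add up to twice the rejected step.

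**Lemma 3.5** *If $\alpha_k<\gamma$ and $\sum_{i=k}^{j-1}\alpha_i\ge2\alpha_k/l$, then*

$$1-\frac{\rho_j}{\rho_k}\ge\frac{\mu^2l^2}{32\,\alpha_kL}.$$

*Proof* We omit the index $k$ and put $D=\rho^2-\rho_j^2\ge0$. Note that $1-\rho_j/\rho\ge D/(2\rho^2)$. Since $\alpha L\ge\mu l$, we may assume $D\le\rho^2/16$.

The step $\alpha'=\alpha/l$ was rejected. Let $x'=P_C(x-\alpha'g)$ and $v'=(x-x')/\alpha'$. By Lemma 2.1,

$$v'-g\in N_C(x'),\qquad \|v'\|\le\|v\|\le\rho,\qquad\|v-v'\|^2\le\rho^2-\|v'\|^2. \tag{3.16}$$

From (3.12), convexity of $f$, Lemma 2.1(ii) and (3.16), we get

$$\begin{aligned}\sum_{i=k}^{j-1}\alpha_i\|u^i\|^2&\le f(x)-f(x^j)\le\langle g,x-x'\rangle+\langle g,x'-x^j\rangle\\&\le\alpha'\rho\|v'\|+\langle v',x'-x^j\rangle\\&\le\alpha'\|v'\|(\rho-\|v'\|)+\|v'\|\sum_{i=k}^{j-1}\alpha_i\|u^i\|.\end{aligned} \tag{3.17}$$

Put $U=(\rho^2-2D)^{1/2}$. By (3.11), $\|u^i\|\ge U$ for $k\le i<j$. If $U>\|v'\|$, then (3.17) gives

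$$2\alpha'U(U-\|v'\|)\le\alpha'\|v'\|(\rho-\|v'\|),$$

and hence $\|v'\|\ge2U-\rho$. The last inequality is also true if $U\le\|v'\|$. Therefore

$$\rho^2-\|v'\|^2\le4\rho(\rho-U)\le4(\rho^2-U^2)=8D\le\rho^2/2. \tag{3.18}$$

In particular $\rho\le2\|v\|$, so $x$ is regular in iteration $k$. So are $\bar x$ and $x'$, and $v-v'$ is a linear combination of these three points. By Lemma 3.3, (3.11), (3.16) and (3.18),

$$\alpha\|Av'\|^2\le2\alpha\|Av\|^2+2\alpha\Lambda\|v-v'\|^2\le6D.$$

Since $\alpha'$ failed the test (3.2),

$$\tfrac12\mu^2\rho^2\le\mu^2\|v'\|^2<(\alpha')^2L\|Av'\|^2\le6\alpha LD/l^2.$$

Thus $D/(2\rho^2)\ge\mu^2l^2/(24\alpha L)$. □

**Lemma 3.6** *If $\alpha_k<\gamma$, there is $j>k$ such that $1-\rho_j/\rho_k\ge c\,(j-k)/(\alpha_kn)$.*

*Proof* Let $q=\lceil4/l\rceil$ and $k_0=k$. Given $k_r$, choose $k_{r+1}$ strictly between $k_r$ and $k_r+q$ with $\alpha_{k_{r+1}}<\alpha_{k_r}/2$, if such an index exists. The steps are bounded below, so this construction stops at some $k_r$. Put $j=k_r+q$. Then

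$$\sum_{i=k_r}^{j-1}\alpha_i\ge2\alpha_{k_r}/l,\qquad \alpha_{k_r}\le2^{-r}\alpha_k,\qquad j-k\le(r+1)q\le2^rq.$$

Apply Lemma 3.5 at $k_r$, and use $\rho_{k_r}\le\rho_k$ and $L\le4n$. □

We can now prove the main result. Recall from (1.4) and (2.3) that $\Delta/2\le\sigma\le3\sqrt m$.

**Theorem 3.1** *Consider problem (1.3) under (A1) and (A2). With probability at least $1-c_1e^{-c\Delta^2}$, the following statements hold for the sequence (3.1)–(3.3), for every $\gamma\ge2/(\Delta\sqrt n)$ and every $x^0\in C\setminus\{x^*\}$.*

(i) *For all $k\ge0$,*

$$\big(1-12\sqrt{m/n}\big)^k\le\frac{\|x^k-x^*\|}{\|x^0-x^*\|}\le4\Big(\frac{\sqrt m}\sigma\Big)^{1/2}\exp\Big(-c\,\frac{\sigma k}{\|A\|}\Big). \tag{3.19}$$

(ii) *If $x^0$ attains the minimum in (1.4), then halving the error takes at least $\sqrt n/(8\sigma)$ iterations.*

(iii) *Let $m\ge(1+\eta)\delta$ and $0<\varepsilon\le1/2$. The first $k$ with $\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$ lies between two positive multiples of $\sqrt{n/m}\,\log(1/\varepsilon)$. The multiples depend only on $\eta$, $l$ and $\mu$.*

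*Proof* The lower bound in (3.19) follows from (3.8). For the upper bound, put

$$R=\sigma\sqrt m\,E_0,\qquad \Psi_k=E_k\,\frac{\rho_k}{\rho_k+R}.$$

By (3.4) and (3.11), both factors of $\Psi_k$ are positive and nonincreasing. We claim that for every $k$ there is $j>k$ such that

$$\Psi_j\le\Big(1-c_3(j-k)\frac\sigma{\sqrt n}\Big)\Psi_k. \tag{3.20}$$

Suppose first that $\alpha_k\ge1/(\sigma\sqrt n)$. By (3.4) and (1.4),

$$E_k^2-E_{k+1}^2\ge(1-\mu^2)\|x^k-\bar x^k\|^2+\frac{2\sigma}{\sqrt n}\|\bar x^k-x^*\|^2\ge c\frac\sigma{\sqrt n}E_k^2.$$

So (3.20) holds with $j=k+1$.

Suppose next that $\alpha_k<1/(\sigma\sqrt n)$. Then $\alpha_k<\gamma$, and we take $j$ from Lemma 3.6. By (3.11), (3.6) and (2.3),

$$\rho_j\le\rho_{k+1}\le3\|v^k\|\le\frac{18\sqrt m\,E_0}{\alpha_k\sqrt n}=\frac{18R}{\alpha_k\sigma\sqrt n}.$$

Hence $R/(\rho_j+R)\ge\alpha_k\sigma\sqrt n/19$, and

$$\frac{\Psi_j}{\Psi_k}\le1-\frac R{\rho_j+R}\Big(1-\frac{\rho_j}{\rho_k}\Big)\le1-\frac{\alpha_k\sigma\sqrt n}{19}\cdot\frac{c(j-k)}{\alpha_kn}.$$

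The step $\alpha_k$ cancels, and (3.20) follows.

Starting at $k=0$, use (3.20) to divide the iterations into consecutive blocks. Since $\Psi_j>0$, each block has length at most $\sqrt n/(c_3\sigma)$. By monotonicity of $\Psi$,

$$\Psi_k\le E_0\exp(1-c_3\sigma k/\sqrt n)\qquad\text{for all }k.$$

On the other hand, Lemma 2.1(ii) gives $\rho_kE_k\ge\|y^k\|^2\ge\sigma^2E_k^2$. Therefore

$$\Psi_k\ge\frac{\sigma^2E_k^2}{\sigma^2E_k+R}\ge\frac{\sigma E_k^2}{4\sqrt m\,E_0}.$$

These two bounds and (2.4) prove (i).

In (ii), inequality (3.12) gives $\|y^k\|\le\|y^0\|=\sigma E_0$. By (3.8), each iteration then moves the point by at most $4\sigma E_0/\sqrt n$. Finally, (iii) follows from (i), because $\sigma/\sqrt m$ lies between two positive constants depending only on $\eta$. □

**Remark 3.1** (1) The choice $\gamma=1$ of [6] is covered whenever $\Delta\sqrt n\ge2$. No knowledge of $\sigma$ is needed.

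(2) One line search makes $O(\log(2+\gamma n))$ trials. Each costs $O(mn)$ operations for the matrix products and $O(n\log n)$ for the projection [12]. The number of matrix products therefore exceeds the iteration count by at most this logarithmic factor.

## 4 Comparison with other step rules

### 4.1 Fixed steps and half-space projections

The next theorem shows that the acceleration is lost if the line search is replaced by a classical fixed step, or the exact projection by the usual relaxation. A local lower bound for fixed steps appears in [11, Theorem 2.5].

For (1.3), the half-spaces of [6] are $C_k=\{x:\langle\xi^k,x\rangle\le\|x^*\|_1\}$, where $\xi^k$ is a subgradient of $\|\cdot\|_1$ at $x^k$. By *sign subgradients* we mean that $\xi^k\in\{\pm1\}^n\cup\{0\}$. This is automatic when $x^k$ has no zero entry.

**Theorem 4.1** *Assume (A1) and $\kappa\le\kappa_0$. On the event of Lemma 2.3, the following statements hold.*

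(i) *Let $\{x^k\}$ be generated by (1.2) from $x^0\in C$. If $E_k>0$ and $E_{k+N}\le E_k/2$, then*

$$N\ge\frac{2-\vartheta}{4\vartheta}\cdot\frac{LE_k^2}{\|Ax^k-b\|^2}\ge\frac{2-\vartheta}{40\vartheta}\cdot\frac nm.$$

*In particular, from a minimizer of (1.4) the first halving takes at least a constant multiple of $L/\sigma^2$ iterations, the constant depending on $\vartheta$.*

(ii) *Let $\{x^k\}$ be generated by the relaxed version of (3.1)–(3.3), with any $\gamma>0$, sign subgradients and $x^0=0$. If $E_N\le E_0/2$, then $N\ge cn/m$.*

*Proof* (i) The descent inequality for the projected gradient method reads

$$f(x^i)-f(x^{i+1})\ge\frac{(2-\vartheta)L}{2\vartheta}\|x^{i+1}-x^i\|^2.$$

Summing and using the Cauchy–Schwarz inequality, we get

$$\tfrac14E_k^2\le\|x^{k+N}-x^k\|^2\le\frac{N\vartheta}{(2-\vartheta)L}\|Ax^k-b\|^2.$$

Now apply (2.3) and $L\ge0.9n$.

(ii) Let $P$ be the orthogonal projection onto $\ker A$. By (2.4), $\|(I-P)z\|\le\|Az\|/(0.95\sqrt n)$ for all $z$, and so $\|P\xi\|\ge\sqrt n/3$ for $\xi\in\{\pm1\}^n$. Each iteration has the form

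$$x^{k+1}=x^k-\alpha_kF(\bar x^k)-\lambda_k\xi^k,\qquad\lambda_k\ge0,$$

where we take $\lambda_k=0$ if $\xi^k=0$. Applying $P$ gives $\lambda_k\le3\|x^{k+1}-x^k\|/\sqrt n$. By Lemma 3.1, $\sum_k\lambda_k^2\lesssim\|x^*\|^2/n$.

Put $z=Px^*$. Since $0\in C$, (2.3) gives $\|x^*-z\|\le4\sqrt\kappa\|x^*\|$. Hence

$$\|z\|_1\le(\sqrt K+4\sqrt m)\|x^*\|\le5\sqrt m\|x^*\|.$$

If $E_N\le\|x^*\|/2$, then

$$(\tfrac12-16\kappa)\|x^*\|^2\le\langle x^N,z\rangle=-\sum_{k<N}\lambda_k\langle\xi^k,z\rangle\le\|z\|_1\sum_{k<N}\lambda_k\lesssim\sqrt{Nm/n}\,\|x^*\|^2.$$

This proves (ii). □

### 4.2 A line search with a dimension-free rate

The lower bound in (3.19) arises because (3.2) measures the whole vector $F(x^k)-F(\bar x^k)$, including the part that the projection removes. We now give a rule that avoids this, for the general problem (1.1).

Given $x^k\in C$, put $y^k=(I-P_Q)Ax^k$. If $y^k=0$, keep $x^{k+1}=x^k$. Otherwise let $d(\alpha)=x^k-P_C(x^k-\alpha A^*y^k)$, and run through $\alpha=\gamma,\gamma l,\dots$ until the test

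$$\langle y^k,Ad(\alpha)\rangle\ge\tfrac12\|y^k\|^2 \tag{4.1}$$

first fails. Let $d^k$ be the last vector that passed, and set

$$x^{k+1}=x^k-s_kd^k,\qquad s_k=\min\Big\{1,\frac{\langle y^k,Ad^k\rangle}{\|Ad^k\|^2}\Big\}. \tag{4.2}$$

The averaging step (4.2) is that of Gilbert's minimum-norm algorithm [19]. The idea of localizing the search direction to obtain a linear rate appears in the conditional gradient method of Garber and Hazan [20].

**Theorem 4.2** *Let $x^*$ solve (1.1), and suppose that there are $0<\sigma_0\le M$ with*

$$\sigma_0\|x-x^*\|\le\operatorname{dist}(Ax,Q),\qquad\|A(x-x^*)\|\le M\|x-x^*\|\qquad(x\in C).$$

*If $\gamma\ge1/(2\sigma_0^2)$ and $x^0\in C$, then the method (4.1)–(4.2) is well defined and*

$$\|x^k-x^*\|\le\frac M{\sigma_0}\Big(1-\frac{l^2\sigma_0^2}{36M^2}\Big)^{k/2}\|x^0-x^*\|.$$

*For (1.3) under (A1) alone, one may take $\sigma_0=\Delta/2$ and $M=3\sqrt m$, with probability at least $1-c_1e^{-c\Delta^2}$.*

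*Proof* We omit $k$, assume $y\ne0$, and put $e=x-x^*$ and $g=A^*y$. The characterization of $P_Q$ gives $\langle g,e\rangle\ge\|y\|^2$. For $d=d(\alpha)$, that of $P_C$ then gives

$$\alpha\big(\|y\|^2-\langle g,d\rangle\big)\le\alpha\langle g,e-d\rangle\le\langle d,e-d\rangle\le\frac{\|e\|^2}4\le\frac{\|y\|^2}{4\sigma_0^2}. \tag{4.3}$$

Hence (4.1) holds at $\alpha=\gamma$. It fails for $\alpha<1/(2L)$, since $\langle g,d\rangle\le\alpha L\|y\|^2$. So the search is well defined, and $x^+\in C$ by convexity.

Let $\alpha$ be the selected step and $d=d(\alpha)$. The test fails at $l\alpha$, so (4.3) gives $\|d(l\alpha)\|\le\|e\|$. By Lemma 2.1(iii), $\|d\|\le\|e\|/l$. Both $x$ and $x-d$ belong to $C$, and therefore

$$\|Ad\|\le M(\|e\|+\|e-d\|)\le\frac{3M}{l\sigma_0}\|y\|.$$

Using (4.1) and (4.2), we conclude that

$$\operatorname{dist}(Ax^+,Q)^2\le\|y-sAd\|^2\le\|y\|^2-s\langle y,Ad\rangle\le\Big(1-\frac{l^2\sigma_0^2}{36M^2}\Big)\|y\|^2.$$

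Iterate this bound, and use $\sigma_0\|x^k-x^*\|\le\|y^k\|$ and $\|y^0\|\le M\|x^0-x^*\|$. The last assertion is (2.3). □

For $m\ge(1+\eta)\delta$, the ratio $M/\sigma_0=6\sqrt m/\Delta$ is bounded in terms of $\eta$. The method then needs $O(\log(1/\varepsilon))$ iterations, with a constant depending only on $\eta$ and $l$.

## 5 Conclusions

For noiseless Gaussian sparse recovery under (A1) and (A2), the Armijo rule of Qu and Xiu with exact projections replaces the condition number $\|A\|^2/\sigma^2$ by its square root in the rate of convergence. At a fixed oversampling factor, the resulting count $\sqrt{n/m}\log(1/\varepsilon)$ is sharp for every starting point in $C\setminus\{x^*\}$. The half-space relaxation, started at zero with sign subgradients, loses this gain. The rule (4.1)–(4.2) removes the dependence on $n/m$ altogether.

Our constant $\kappa_0$ is very small, so Theorem 3.1 describes the order of growth as $n/m\to\infty$. It does not predict the counts at the sizes tested in [6]. We do not claim that the exponent $1/8$ in (A2) is optimal, and noisy data remain to be studied.
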